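\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\RR}{\mathbb{R}}

\title{Coalition Structure Generation over Minor Free Graphs:\\
a Faster Algorithm and a Matching Bound for Max-Plus Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In graph coalition structure generation, the nodes of a graph are to be partitioned into coalitions of maximum total value, under a valuation that is independent of disconnected members. From their separator theorem, Voice, Polukarov and Jennings obtained a bound of $2^{O(k^{3/2}\sqrt n\log n)}$ steps for $K_k$ minor free graphs with $n$ nodes. Optimal separators and a routine colouring argument lower the exponent to $O(k\log k\cdot\sqrt n)$. We solve the problem deterministically in
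\[
2^{O(k\sqrt{n\log k})+k^{O(1)}}
\]
steps, with polynomial memory for fixed $k$. If the excluded minor has $k$ nodes and genus $\gamma\ge1$, the leading factor $k$ can be replaced by $\sqrt\gamma$. We also prove, with no complexity assumption, that the exponent $k\sqrt{n\log k}$ is optimal up to an absolute constant for max-plus circuits (pure dynamic programming), when $k\geq100$ and $n$ is at least a fixed power of $k$. This holds already for edge sum valuations. In the same model, we show that separators of size $O(n^c)$ do not by themselves allow an exponent of smaller order than $n^c\log n$.
\end{abstract}

\section{Introduction}

\emph{Coalition structure generation} asks how a set $N$ of $n$ agents should be split into teams, when every possible team $C$ has a value $v(C)$ and the values of the teams add up. For arbitrary $v$, dynamic programming takes $O(3^n)$ steps~\cite{Yeh}; see~\cite{Survey} for other methods. Voice, Polukarov and Jennings~\cite{VPJ11,VPJ12} placed the agents on a graph and required that non-adjacent agents do not affect each other's marginal contributions. Their problem contains weighted correlation clustering, and they proved it NP-hard on planar graphs.

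The main theorem of~\cite{VPJ11} turns a separator theorem into an algorithm. For sparse classes with separators of size $O(n^c)$ it gives $2^{O(n^c\log n)}$ steps. With the separators of Alon, Seymour and Thomas~\cite{AST}, it gives $2^{O(k^{3/2}\sqrt n\log n)}$ steps for $K_k$ minor free graphs. The journal version~\cite{VPJ12} adds a linear time algorithm for bounded treewidth, and Bachrach et al.~\cite{BKKZ} study approximation for edge sum valuations. Separators of the optimal order $k\sqrt n$ are now known~\cite{KR,Lin,CLS}, and they lower the exponent to $O(k\sqrt n\log n)$. For several other connectivity problems, the factor $\log n$ has been removed by counting non-crossing configurations~\cite{DFT,RST}. For the present problem there is an easier way, based on an observation used for planar correlation clustering in~\cite{YIF}. Coalitions may be named by colours, and $k^{O(1)}$ colours suffice. Trying every colouring of a separator then gives the exponent $O(k\log k\cdot\sqrt n)$. We regard this last bound as the one to beat.

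Neither of its two factors can be improved separately, since separators may need order $k\sqrt n$ nodes and $k-1$ colours may be necessary. However, it is wasteful to pay $\log k$ bits for every node of a separator fixed in advance. A connected group of nodes in one coalition needs only one colour. A small coalition does not need its colour revealed at all, provided that we can certify that its neighbours have other colours.

In this paper we use these two savings to replace $\log k$ by $\sqrt{\log k}$, and we show that pure dynamic programming cannot do better.

\subsection{Coalition structures over graphs}

Let $G=(N,E)$ be a graph with $n$ nodes, and let $v:2^N\to\RR$ satisfy $v(\emptyset)=0$. A \emph{coalition structure} is a partition of $N$, and its parts are \emph{coalitions}.

\begin{definition}
The function $v$ is \emph{independent of disconnected members (IDM)} if, for all distinct non-adjacent $i,j\in N$ and all $C\subseteq N\setminus\{i,j\}$,
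\[
v(C\cup\{i\})-v(C)=v(C\cup\{i,j\})-v(C\cup\{j\}).
\]
For such $v$, the \emph{graph coalition structure generation (GCSG)} problem is to find a coalition structure $\mathcal C$ that maximises $\sum_{C\in\mathcal C}v(C)$.
\end{definition}

In~\cite{VPJ11} the set $C$ is described as a vertex separator of $i$ and $j$. We follow~\cite{VPJ12}, where this amounts to separation within the subgraph induced by $C\cup\{i,j\}$. An \emph{edge sum} valuation has the form $v(C)=\sum_{e\in E,\,e\subseteq C}w_e$ for real weights $w_e$, and is IDM.

An evaluation of $v$, and an addition, subtraction or comparison of values, each count as one step. Logarithms are binary. Constants in asymptotic notation are absolute unless we say otherwise; in particular, they do not depend on the excluded minor.

\subsection{Main results}

We replace vertex separators by a more flexible notion. Let $Q$ be a set of $q$ colours. A \emph{colouring} is any map $\chi:N\to Q$, not necessarily proper. A \emph{list assignment} $\Lambda$ gives each node $x$ a non-empty set $\Lambda(x)\subseteq Q$, and $\chi$ \emph{respects} $\Lambda$ if $\chi(x)\in\Lambda(x)$ for all $x$. A node is \emph{fixed} if its list has one element. The \emph{active graph} of $\Lambda$ is obtained from $G$ by deleting all fixed nodes, and all edges whose ends have disjoint lists.

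\begin{definition}
A \emph{separating family} for $G$ and $Q$, with constant $\alpha<1$, is a family of list assignments such that every colouring respects at least one member, and the active graph of every member has all its components of size at most $\alpha n$.
\end{definition}

A balanced separator with $s$ nodes gives a separating family with $q^s$ members, one for each way of fixing its colours. Our main technical result gives far smaller families.

\begin{theorem}\label{thm:family}
Let $H$ be a non-planar graph with $k$ nodes and orientable genus $\gamma$, and let $q=2^L$ for an integer $L\ge1$. For every $H$ minor free graph with $n\ge2$ nodes, a separating family for $q$ colours with constant $1/2$ can be listed in
\[
2^{O(\sqrt{\gamma nL})}\cdot n^{(kL)^{O(1)}}
\]
steps, using memory $2^{(kL)^{O(1)}}n^{O(1)}$.
\end{theorem}

From it we obtain the following algorithm.

\begin{theorem}\label{thm:upper}
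Let $H$ be a non-planar graph with $k$ nodes and orientable genus $\gamma$. The GCSG problem over an $H$ minor free graph with $n$ nodes can be solved deterministically in
\[
2^{O(\sqrt{\gamma n\log k})+k^{O(1)}}
\]
steps, with memory polynomial in $n$ for fixed $H$. In particular, $2^{O(k\sqrt{n\log k})+k^{O(1)}}$ steps suffice for $K_k$ minor free graphs, $k\ge5$.
\end{theorem}

If $H$ is planar, the treewidth is bounded and~\cite{VPJ12} applies. The term $k^{O(1)}$ comes from the graph minor structure theorem and has very large degree, so the improvement is asymptotic.

Optimality of such bounds has traditionally been argued from the Exponential Time Hypothesis, but recent manuscripts report its refutation (see~\cite{AfterETH} for an account). We prove unconditional lower bounds instead, in the standard model of pure dynamic programming~\cite{Jukna,Korhonen,KN}.

\begin{definition}
A \emph{max-plus circuit for $G$} has input gates labelled by real constants or by variables $w_e$, $e\in E$, and binary gates $\max$ and $+$. For every $w\in\RR^E$ it must output the optimal value of the edge sum GCSG problem over $G$ with weights $w$. Its \emph{size} is its number of gates.
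\end{definition}

The circuit may depend on $G$ in any way. For edge sum valuations, the algorithm of Theorem~\ref{thm:upper} yields a max-plus circuit whose size obeys the same bound as its running time.

\begin{theorem}\label{thm:lower}
There are absolute constants $\varepsilon,C>0$ such that, for all $k\ge100$ and $n\ge Ck^5$, some connected $K_k$ minor free graph with $n$ nodes has no max-plus circuit of size less than $2^{\varepsilon k\sqrt{n\log k}}$.
\end{theorem}

Thus, for $k\geq100$ and $n$ at least a fixed power of $k$, the worst case circuit size is $2^{\Theta(k\sqrt{n\log k})}$. Our last result concerns the general setting of~\cite{VPJ11}, where only a separator theorem is available. There the exponent $n^c\log n$ is the right one for max-plus circuits.

\begin{theorem}\label{thm:general}
For every $0<c<1$ there is a class of $2$-degenerate graphs, closed under taking subgraphs, whose $n$-node members have treewidth $O(n^c)$, and hence balanced separators of size $O(n^c)$, but which contains arbitrarily large graphs whose max-plus circuits all have size $2^{\Omega(n^c\log n)}$. Here the constants depend on $c$.
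\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:general} say nothing about algorithms outside the circuit model. Section~\ref{sec:general} reduces the GCSG problem to listing separating families, Section~\ref{sec:separator} proves Theorem~\ref{thm:family}, and Section~\ref{sec:minor} proves the other three theorems.

\section{General Graphs}\label{sec:general}

We begin with two elementary lemmas. For $K\subseteq N$, let $w(K)=\sum_{J\subseteq K}(-1)^{|K\setminus J|}v(J)$ be the Harsanyi dividend of $K$~\cite{Harsanyi}. Cliques are taken to be non-empty.

\begin{lemma}\label{lem:cliques}
If $v$ is IDM, then $v(C)$ is the sum of $w(K)$ over all cliques $K\subseteq C$.
\end{lemma}
\begin{proof}
M\"obius inversion gives $v(C)=\sum_{K\subseteq C}w(K)$, and $w(\emptyset)=0$. Suppose that $K$ contains non-adjacent nodes $i,j$, and group the terms of $w(K)$ by $J'=J\setminus\{i,j\}$. Up to sign, each group equals
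\[
v(J'\cup\{i,j\})-v(J'\cup\{i\})-v(J'\cup\{j\})+v(J')=0.
\]
Hence $w(K)=0$.
\end{proof}

For a colouring $\chi$, let $\Phi(\chi)$ be the sum of $w(K)$ over its monochromatic cliques.

\begin{lemma}\label{lem:colours}
Suppose that every minor of $G$ has a proper $q$-colouring. If $\chi:N\to Q$ maximises $\Phi$, then the connected components of its colour classes form an optimal coalition structure.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cliques}, splitting a coalition into its components does not change the total value. So the structure obtained from any colouring $\chi$ has value $\Phi(\chi)$, and some optimal structure has only connected coalitions. Contract these coalitions, colour the resulting minor properly, and give each node the colour of its coalition. A clique is then monochromatic exactly when it lies within one coalition. Hence $\Phi$ attains the optimal value.
\end{proof}

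Separating families support divide and conquer in the same way as separators do.

\begin{proposition}\label{prop:recursion}
Fix $0<\alpha<1$ and a non-decreasing function $\Psi$. Suppose that, for every induced subgraph of $G$ with $n'\ge2$ nodes, a separating family with constant $\alpha$ can be listed in $\Psi(n')$ steps. Given the $\kappa$ cliques of $G$ and their dividends, a maximiser of $\Phi$ can be found in
\[
O\Bigl((nq\kappa)^{O(1)}\prod_{i\ge0:\ \alpha^in\ge2}n\,\Psi(\lfloor\alpha^in\rfloor)\Bigr)
\]
steps, by a recursion of depth $O(\log n)$, with constants depending on $\alpha$. The maximum is computed from the dividends and the constant $0$ by a sequence of operations $\max$ and $+$ that does not depend on their values.
\end{proposition}
\begin{proof}
A subproblem consists of a set $U\subseteq N$, a list assignment on $U$, and a collection of \emph{terms} $(K,S,w)$, where $K\subseteq U$ is a clique and $S\subseteq Q$. A term pays $w$ if all nodes of $K$ receive the same colour and this colour lies in $S$. We seek a colouring that respects the lists and has maximum total payment. Initially $U=N$, all lists are $Q$, and the terms are $(K,Q,w(K))$.

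If $|U|=1$, try every colour in the list. Otherwise, go through a separating family for $G[U]$. For each member, intersect its lists with the current ones, and skip the member if some list becomes empty. Let $\Lambda$ be the result. Shrinking lists only shrinks the active graph, so the active graph of $\Lambda$ has components of size at most $\alpha|U|$.

In each term $(K,S,w)$, replace $S$ by $S\cap\bigcap_{x\in K}\Lambda(x)$. Discard the term if this set is empty, and otherwise remove the fixed nodes from $K$. If no node remains, the term becomes the constant $w$. These changes preserve the payment of every colouring that respects $\Lambda$. The nodes of a remaining term are not fixed and have a colour common to their lists, so they lie in one component of the active graph. The components therefore give independent subproblems. Solve them recursively, add their values and the constants, and keep the best result over all members.

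This is correct because every colouring respects some member. A call on $n'$ nodes makes at most $n\Psi(n')$ calls, each on at most $\alpha n'$ nodes, and does $(nq\kappa)^{O(1)}$ further work per member. The bound follows. Finally, the lists, sets and cliques that occur do not depend on the dividends.
\end{proof}

With $q=n$ and ordinary separators of size $O(n^c)$, Proposition~\ref{prop:recursion} gives max-plus circuits of size $2^{O(n^c\log n)}$, which matches Theorem~\ref{thm:general}.

\section{Separator Theorems}\label{sec:separator}

This section proves Theorem~\ref{thm:family}. Given a colouring, we contract monochromatic pieces of size about $L$, separate the contracted graph, and show that the outcome has a short description. The algorithm then tries all descriptions. The general idea of guessing a separator in a graph derived from the unknown solution has been used before, for example by Marx and Pilipczuk~\cite{MP}.

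For a short description, the separator must have few connected components. The next lemma provides this. Its proof combines the breadth first levels of~\cite{LT,Miller} with the tree--cotree argument of~\cite{Eppstein,DMW}. Balance is expressed through brambles~\cite{ST}: two vertex sets \emph{touch} if they intersect or are joined by an edge, and a \emph{bramble} is a family of non-empty connected vertex sets that touch pairwise. Standard facts about embeddings can be found in~\cite{MT}.

\begin{lemma}\label{lem:surface}
Let $T$ be a connected multigraph, cellularly embedded in a surface of Euler genus at most $g$, with every face of length at most $3$. Let its vertices have costs in $[0,b]$ with total $m$, and let at most $a$ vertices be designated as \emph{hubs}. For every bramble in $T$ and every integer $\ell\ge1$, there is a vertex set $Z$ that meets every member of the bramble and satisfies the following:
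\begin{enumerate}
\item[(i)] its cost is at most $2m/\ell+2b(2g+3)(\ell+3a)$;
\item[(ii)] $T[Z]$ has at most $2g+3$ components;
\item[(iii)] at most $3a(2g+3)$ vertices of $Z$ are hubs or neighbours of hubs.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau$ be a rooted breadth first spanning tree. Choose a spanning tree $\tau^*$ of the dual that uses no dual of an edge of $\tau$. By Euler's formula, at most $g$ edges belong to neither tree; call them \emph{leftover}. For a face $f$, let $\Pi_f$ be the union of the vertex sets of the paths in $\tau$ from the root to the vertices of $f$ and to the ends of the leftover edges. It is a union of at most $2g+3$ root paths.

\emph{Some $\Pi_f$ meets every member of the bramble.} Let $\mathcal A$ be a component of $\tau^*-f$, joined to $f$ by the dual of an edge $e$. The sum modulo $2$ of the boundaries of the faces in $\mathcal A$ lies in the cycle space. Its edges outside $\tau$ are $e$ and some leftover edges. It is thus the sum of their fundamental cycles, and all its vertices lie in $\Pi_f$. A vertex incident both with a face in $\mathcal A$ and with a face outside $\mathcal A$ lies on this sum. Consequently, all faces incident with a connected set that avoids $\Pi_f$ lie in one component of $\tau^*-f$.

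Suppose that for each $f$ some member of the bramble avoids $\Pi_f$, and point from $f$ along $\tau^*$ towards the faces incident with that member. Some two adjacent faces point at each other. Their two members have no incident face in common, so they do not touch, a contradiction. Fix a set $\Pi=\Pi_f$ that meets every member.

For $j\ge0$, let $V_j$ be the set of vertices at depth $j$, let $X_j$ be the union of the components of $T[V_j]$ that meet $\Pi$, and let $O_j$ be the set of proper descendants of vertices of $X_j$. For $j<0$, put $V_j=X_j=\emptyset$ and $O_j=V(T)$. Since $\Pi$ is closed under taking ancestors, a vertex of $\Pi$ lies in $X_j$ exactly when its depth is $j$, and lies in $O_j$ exactly when its depth exceeds $j$. We claim that
\begin{equation}\label{eq:cut}
\text{every edge with exactly one end in $O_j$ has its other end in $X_j$.}
\end{equation}
Let $j\geq 0$. Let $E'$ be the set of edges with exactly one end in $O_j$, and let $E''$ be the set of edges between $X_j$ and $V_{j+1}$. These sets contain the same edges of $\tau$. They also contain the same leftover edges, as both ends of a leftover edge are in $\Pi$. Every facial walk uses the cut $E'$ an even number of times. The same holds for $E''$. Indeed, the walk passes between $V_j$ and $V_{j+1}$ an even number of times, and its vertices in $V_j$ are pairwise equal or adjacent, so all or none of them lie in $X_j$. The symmetric difference of $E'$ and $E''$ therefore corresponds to a subgraph of the tree $\tau^*$ with all degrees even. It is empty, and~\eqref{eq:cut} follows.

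Each component of $T[X_{j+1}]$ avoids $X_j$ and contains a vertex of $\Pi\cap O_j$. By~\eqref{eq:cut} it lies in $O_j$. Hence $O_{j+1}\subseteq O_j$.

Let $j^*\ge0$ be least such that $O_{j^*}$ contains no member of the bramble. Call an index $j$ \emph{bad} if $V_j$ contains a hub or a neighbour of a hub. At most $3a$ indices are bad. Put $s=\ell+3a$. As the sets $X_j$ are disjoint, there are indices $i\in[j^*-s,j^*-1]$ and $i'\in[j^*,j^*+s-1]$, neither of them bad, such that $X_i$ and $X_{i'}$ each cost at most $m/\ell$. Define
\[
Z=X_i\cup X_{i'}\cup\bigl(\Pi\cap(V_i\cup\dots\cup V_{i'})\bigr).
\]
The last set is a union of at most $2g+3$ paths. Each has at most $2s$ vertices, of which at most $3a$ have bad depth. Every component of $T[X_i]$ or $T[X_{i'}]$ meets one of these paths. This proves (i)--(iii).

Finally, suppose that a member $Y$ of the bramble avoids $Z$. By~\eqref{eq:cut}, each of $O_i$ and $O_{i'}$ either contains $Y$ or is disjoint from it. The choice of $j^*$ gives $Y\cap O_{i'}=\emptyset$. If $i<0$ then $Y\subseteq O_i$. If $i\ge0$ then $O_i$ contains a member, which $Y$ touches, and so~\eqref{eq:cut} again gives $Y\subseteq O_i$. But $\Pi\cap(O_i\setminus O_{i'})\subseteq Z$. Thus $Y$ avoids $\Pi$, a contradiction.
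\end{proof}

To pass from surfaces to minor free graphs we use the structure theorem of Robertson and Seymour~\cite{RS}, with the bounds and algorithm of Gorsky, Seweryn and Wiederrecht~\cite{GSW}. A graph $\Gamma$ is \emph{$a$-nearly embedded} in a surface $\Sigma$ if there is a set $A$ of at most $a$ \emph{apex} nodes such that $\Gamma-A=G_0\cup G_1\cup\dots\cup G_r$, with $r\le a$, where:
\begin{itemize}
\item $G_0$ is embedded in $\Sigma$, and the \emph{vortices} $G_1,\dots,G_r$ are pairwise disjoint;
\item for $i\geq1$, the nodes $u_{i,1},\dots,u_{i,t_i}$ common to $G_0$ and $G_i$ lie in this order on the boundary of a disc in $\Sigma$, and the interiors of these discs are disjoint from each other and from $G_0$;
\item $G_i$ has a path decomposition $(B_{i,1},\dots,B_{i,t_i})$ with $u_{i,j}\in B_{i,j}$ and $|B_{i,j}|\le a$.
\end{itemize}
The \emph{torso} of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each neighbouring bag made into a clique.

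\begin{fact}[{\cite[Theorem 1.1 and Section 17]{GSW}}]\label{fact:structure}
Let $H$ be a non-planar graph with $k$ nodes. There is $a=k^{O(1)}$ such that every $H$ minor free graph with $n$ nodes has a tree decomposition in which each torso is $a$-nearly embedded in a surface where $H$ does not embed. The decomposition and near embeddings can be computed in $2^{k^{O(1)}}n^{O(1)}$ steps.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
If $n<2L$, list all $q^n\le2^{2L^2}$ assignments that fix every node. So assume $n\ge2L$. The graph $H$ embeds in every surface of Euler genus greater than $2\gamma$. Hence the surfaces in Fact~\ref{fact:structure} have Euler genus at most $g=2\gamma$. Since $\gamma\le|E(H)|$, we have $g\le k^2$.

Steps 1 and 2 below are carried out by the algorithm and do not involve a colouring. Steps 3--5 show that every colouring respects a suitable list assignment with a short code.

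\medskip\noindent\emph{Step 1: a central bag.}
Apply Fact~\ref{fact:structure}. As in any tree decomposition, there is a bag $B$ such that every component of $G-B$ has at most $n/2$ nodes. Call these components \emph{flaps}. Let $\Gamma$ be the torso of $B$, with the notation above. The neighbourhood of each flap is a clique in $\Gamma$.

Call a node of $G_0$ \emph{interior} if it is in no vortex. Every edge of $\Gamma-A$ at an interior node belongs to $G_0$. Take a maximal collection of disjoint copies of $K_5$ on interior nodes, and move their nodes from $G_0$ to $A$. Euler genus is additive over components, so there are at most $g$ copies, and we may increase $a$ accordingly. Each flap is now adjacent to at most four interior nodes. If $G_0$ is empty then $B=A$, and it suffices to fix $A$ in all possible ways. We therefore assume that $G_0$ is not empty.

For an interior node $p$, let $M(p)$ consist of $p$, its neighbours in $G_0$, and the nodes of all flaps adjacent to $p$. For other nodes of $G_0$ put $M(p)=\emptyset$. Write $M(P)=\bigcup_{p\in P}M(p)$. By Euler's formula,
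\begin{equation}\label{eq:mass}
\sum_p|M(p)|\le n+2|E(G_0)|+4n=O(n+g).
\end{equation}
Since neighbourhoods of flaps are cliques in $\Gamma$, we also have the following property.
\begin{itemize}
\item[$(*)$] Let $p$ be interior. If $x=p$, or $x$ lies in a flap adjacent to $p$, then all neighbours of $x$ in $G$ lie in $A\cup M(p)$.
\end{itemize}

\medskip\noindent\emph{Step 2: a host graph.}
We turn $G_0$ into an embedded multigraph $T$, whose vertices we call \emph{sites}.
\begin{enumerate}
\item In the disc of each non-empty vortex $G_i$, draw a path of new \emph{rim sites} $r_{i,1},\dots,r_{i,t_i}$ and a new \emph{hub}. Join each $r_{i,j}$ to $u_{i,j}$ and to the hub.
\item The components of this graph inherit cellular embeddings whose Euler genera sum to at most $g$. Connect them by bridges between nodes of $G_0$. This gives a cellular embedding of Euler genus at most $g$.
\item Split each node $p$ of $G_0$, of current degree $d$, into a path of $d+|M(p)|+1$ sites. Attach its edges to distinct sites, in their order around $p$.
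\item Triangulate each face of length greater than $3$ by diagonals in a zigzag, so that each corner receives at most two. Loops and parallel edges are allowed.
\end{enumerate}
Before the last operation all sites other than hubs have degree at most $4$, so in $T$ they have degree at most $12$. By~\eqref{eq:mass}, $T$ has $m=O(n+g)$ sites.

For $p\in V(G_0)$, let $R_p$ consist of the path replacing $p$, together with $r_{i,j}$ if $p=u_{i,j}$. These sets are connected, partition the sites other than hubs, and satisfy $|R_p|\ge|M(p)|$. Put $R_x=\emptyset$ for $x\notin V(G_0)$. The \emph{region} of a node $x\in B\setminus A$ is
\[
R_x\cup\{r_{i,j}:x\in B_{i,j}\}.
\]
Regions are non-empty and connected, because the bags that contain a vortex node are consecutive and $u_{i,j}\in B_{i,j}$. Nodes adjacent in $\Gamma-A$ have touching regions.

For a connected set $Y$ of sites, count the nodes of $B\setminus A$ whose regions lie within $Y$, and the nodes of all flaps adjacent to them. Call $Y$ \emph{heavy} if the count exceeds $n/2$. Any two heavy sets count a common node. If this node is in $B$, they intersect. If it is in a flap, they contain the regions of two neighbours of the flap, which are equal or adjacent in $\Gamma-A$. Thus the heavy sets form a bramble.

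\medskip\noindent\emph{Step 3: a separator adapted to a colouring.}
Let $\chi:N\to Q$ be any colouring. A \emph{cluster} is the node set of a component of the graph obtained from $G_0$ by deleting all edges whose ends have different colours. For a cluster $P$, the set $R_P=\bigcup_{p\in P}R_p$ is connected.

Partition the sites into connected \emph{parts} as follows. Each hub is a part. If $|R_P|<L$, then $R_P$ is a part. Otherwise divide $R_P$ into parts with between $L$ and $13L$ sites. To do so, root a spanning tree of $R_P$ and repeatedly cut off a lowest rooted subtree with at least $L$ sites. Such a subtree has at most $12(L-1)+1$ sites. Merge any final remainder, which has fewer than $L$ sites, with an adjacent part of $R_P$.

Contract a spanning tree of every part, keeping loops and parallel edges. The embedding stays cellular and no face becomes longer. The images of the heavy sets form a bramble. Apply Lemma~\ref{lem:surface}, taking the cost of a part to be its number of sites, with $b=13L$ and $\ell=\lceil\sqrt{m/(gL)}\rceil$. We obtain a collection of \emph{chosen} parts whose union $Z$ meets every heavy set, with
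\begin{equation}\label{eq:size}
|Z|=O\bigl(\sqrt{gmL}+gaL\bigr)=O\bigl(\sqrt{\gamma nL}\bigr)+(kL)^{O(1)}.
\end{equation}
Moreover, $T[Z]$ has at most $2g+3$ components, and at most $h=3a(2g+3)$ chosen parts contain a hub or a neighbour of a hub. In particular, $Z$ contains at most $13Lh$ rim sites.

\medskip\noindent\emph{Step 4: the list assignment.}
Call a chosen part other than a hub \emph{named} if it has at least $L$ sites or contains a rim site, and \emph{anonymous} otherwise. An anonymous part is the whole of $R_P$ for a cluster $P$ of interior nodes, and we call $P$ anonymous too. For such a cluster, let $c_P$ be its colour and put
\[
\widehat P=\{x\in M(P):\chi(x)=c_P\}.
\]
Choose a set $S_P\subseteq Q$ that contains $c_P$ but no colour used on $M(P)\setminus\widehat P$. The choice is made in Step 5. Starting with all lists equal to $Q$, obtain $\Lambda$ by imposing all of the following restrictions.
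\begin{enumerate}
\item[(a)] Fix, to its colour under $\chi$, each node of $A$, each node of a bag $B_{i,j}$ with $r_{i,j}\in Z$, and each node $p$ such that $R_p$ meets a named part.
\item[(b)] For each anonymous cluster $P$, intersect the lists on $\widehat P$ with $S_P$, and the lists on $M(P)\setminus\widehat P$ with $Q\setminus S_P$.
\end{enumerate}
Clearly $\chi$ respects $\Lambda$. Let $U$ be the node set of a component of the active graph of $\Lambda$. We show that $|U|\le n/2$.

Let $P$ be an anonymous cluster. Any neighbour of $P$ in $G_0$ with colour $c_P$ belongs to $P$. So each node of $\widehat P$ lies in $P$ or in a flap adjacent to $P$. By $(*)$, an edge of $G$ leaving $\widehat P$ ends in $A$ or in $M(P)\setminus\widehat P$, and in both cases it is absent from the active graph. Thus, if $U$ meets $\widehat P$, then
\[
|U|\le|\widehat P|\le|M(P)|\le|R_P|<L\le n/2.
\]

Now suppose that $U$ meets no such set $\widehat P$. Every node whose region meets $Z$ is fixed or lies in an anonymous cluster. Hence $U$ avoids $A$, and the regions of the nodes of $U\cap B$ avoid $Z$. If $U\cap B$ is empty, then $U$ lies in a flap and we are done. Otherwise $U\cap B$ is connected in $\Gamma-A$, since a path through a flap can be replaced by an edge of $\Gamma$. The union of its regions is therefore connected. This union avoids $Z$, so it is not heavy. Every node of $U\setminus B$ lies in a flap adjacent to $U\cap B$, and it follows that $|U|\le n/2$.

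\medskip\noindent\emph{Step 5: a short code.}
We describe $\Lambda$ to a decoder that knows only the outcome of Steps 1 and 2.

Let $Z^-$ be $Z$ without the hubs. Each component of $T[Z^-]$ is a component of $T[Z]$ or contains a chosen part adjacent to a hub. So there are at most $2g+3+h$ components. Record one site of each, using $k^{O(1)}\log n$ bits in all, and explore $Z^-$ from these sites. For each of the at most $12$ edges at an explored site, record whether the other end is in $Z^-$ and whether it is in the same part. These $24|Z|$ bits, at most, determine the named and anonymous parts.

All nodes $p$ for which $R_p$ meets a given named part have the same colour. There are at most $|Z|/L+h$ named parts, so their colours take at most $|Z|+hL$ bits. The remaining colours in (a) take at most $(a+13Lha)L$ bits. Each set $\widehat P$ is specified within $M(P)$ by at most $|R_P|$ bits, for a total of at most $|Z|$.

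It remains to choose the sets $S_P$, which we do by hashing~\cite{CW}. Identify $Q$ with the field of order $2^L$, writing its elements as $L$-bit vectors in a fixed basis. For $\theta\ne0$, let $\lambda_P(\theta)$ be the least $\lambda\ge0$ such that the $\lambda$-bit prefix of $\theta c_P$ differs from that of $\theta\chi(y)$ for every $y\in M(P)\setminus\widehat P$.

If $\theta$ is uniform among the non-zero elements, then so is $\theta(c_P-\chi(y))$. Its first $\lambda\le L$ bits vanish with probability $(2^{L-\lambda}-1)/(2^L-1)\le2^{-\lambda}$. The expected position of its first non-zero bit is therefore at most $2$. Bounding a maximum by a sum, we see that $\lambda_P(\theta)$ has expectation at most $2|M(P)|\le2|R_P|$. So some $\theta$ satisfies $\sum_P\lambda_P(\theta)\le2|Z|$, where the sum is over the anonymous clusters. For this $\theta$, let $S_P$ be the set of colours $c$ such that $\theta c$ and $\theta c_P$ have the same $\lambda_P(\theta)$-bit prefix. This set has the property required in Step 4. Record $\theta$, each $\lambda_P(\theta)$ in unary, and each prefix. This takes $L+O(|Z|)$ bits.

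By~\eqref{eq:size}, the whole code has length $O(\sqrt{\gamma nL})+(kL)^{O(1)}\log n$. The algorithm goes through all bit strings up to this length, one at a time. It outputs each decoded list assignment whose active graph has all components of size at most $n/2$, and ignores the other strings. Decoding and testing a string take $(nqk)^{O(1)}$ steps. By Steps 3 and 4, the output is a separating family.
\end{proof}

\section{Minor Free Graphs}\label{sec:minor}

We first derive the algorithm, and then turn to the lower bounds.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An $H$ minor free graph has no $K_k$ minor, and so has average degree $O(k\sqrt{\log k})$~\cite{Thomason}. Choose $q=2^L=O(k^2)$ so that every non-empty minor of $G$ has a node of degree less than $q$. Then every minor of $G$ has a proper $q$-colouring, and Lemma~\ref{lem:colours} applies. Also, $N$ can be ordered so that each node has fewer than $q$ later neighbours. Thus $G$ has at most $2^qn$ cliques, each with fewer than $k$ nodes. The cliques and their dividends can be computed in $2^{k^{O(1)}}n^{O(1)}$ steps.

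Apply Proposition~\ref{prop:recursion} with $\alpha=1/2$ and the families of Theorem~\ref{thm:family}. For $n\geq2$, the logarithm of the running time is at most
\[
\sum_{i\ge0}O\Bigl(\sqrt{\gamma\,2^{-i}n\log k}\Bigr)+k^{O(1)}\log^2n .
\]
The sum is $O(\sqrt{\gamma n\log k})$. For the last term, note that $k^d\log^2n\le k^{2d}+\log^4n$ and $\log^4n=O(\sqrt n)$. Only one member of a family is stored at each level of the recursion, which gives the memory bound. The statement for $K_k$ follows from $\gamma\le\binom k2$.
\end{proof}

For an edge sum valuation, the dividend of an edge is its weight and all other dividends vanish. The last sentence of Proposition~\ref{prop:recursion} therefore gives the max-plus circuit promised in the introduction.

\subsection{Edge Sum Gadgets}

Our lower bounds rest on a theorem of Korhonen.

\begin{fact}[\cite{Korhonen}]\label{fact:mwis}
Let $F$ be a graph of treewidth $\omega$ and maximum degree $d$. Every circuit with gates $\max$ and $+$ that computes, from arbitrary vertex weights and the constant $0$, the maximum weight of an independent set of $F$ has $2^{\Omega(\omega/d)}$ gates.
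\end{fact}

There is an absolute constant $\eta>0$ such that, for every even $t\ge4$, some cubic graph $J_t$ on $\{1,\dots,t\}$ has second smallest Laplacian eigenvalue at least $\eta$; see~\cite{HLW}. Let $F_{t,b}$ be the Cartesian product of $J_t$ and $J_b$. It is $6$-regular, and its Laplacian eigenvalues are the pairwise sums of those of the factors. So every set $U$ of at most half its vertices has at least $\eta|U|/2$ outgoing edges. Its balanced separators, and hence its treewidth, are thus of order $\Omega(tb)$.

Fix $L\geq1$. We now use $2^L+2$ colours: the two \emph{bits} $0,1$ and, distinct from these, the \emph{words} $c=(c_1,\dots,c_L)\in\{0,1\}^L$. We write $x$ also for the colour of a node $x$, and $[\cdot]$ for an indicator.

A \emph{gadget} is a graph with a list assignment, some nodes called \emph{terminals}, and a \emph{score}. The score is a linear combination of indicators $[x=y]$, for edges $xy$, and $[x=c]$, for colours $c$ in the list of $x$. Among the colourings that respect the lists, take those of maximum score. Their restrictions to the terminals form the relation that the gadget \emph{realises}. Gluing gadgets at terminals and adding their scores realises the conjunction of their relations, provided that the conjunction is satisfiable. A \emph{bit node} has the two bits as its list, and a \emph{word node} has the set of words.

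We need four gadgets, all of them planar.

\medskip\noindent\emph{Equality.} An edge between word nodes $x,y$, with score $[x=y]$, realises $x=y$.

\medskip\noindent\emph{Exclusion.} An edge between bit nodes $x,y$ has score $-[x=y]-[x=1]-[y=1]$. This equals $-3$ when $x=y=1$, and $-1$ otherwise. So it realises the condition that $x$ and $y$ are not both $1$.

\medskip\noindent\emph{Tap.} Take a word node $x$, a bit node $s$ and a position $j\le L$. For every word $c$, add a node $z_c$ adjacent to $x$ and $s$, with list $\{c,1-c_j\}$ and score $-[z_c=x]-[z_c=s]$. This term can be made zero unless $x=c$ and $s=1-c_j$. Hence the gadget realises $s=x_j$.

\medskip\noindent\emph{Crossing.} Take word nodes $x,y$, bit nodes $s,s',s''$, and nodes $u,u'$ whose lists consist of $0$ and all words. The score is the sum of the following four expressions, and the edges are those that they mention:
\begin{gather*}
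[x=u]+[x=u']+[y=u]+[y=u']+[u=0]+[u'=0]-4[u=u'],\\
2[s=u]-[s=0]-[u=0],\qquad 2[s'=u']-[s'=0]-[u'=0],\qquad -[s'=s''].
\end{gather*}
The first is at most $3$, with equality exactly when $x=y$ and $\{u,u'\}=\{0,x\}$. The second is at most $0$, with equality exactly when both or neither of $s,u$ equal $0$. The third behaves likewise for $s',u'$, and the fourth is largest when $s''\ne s'$. All four maxima can be attained together exactly when $x=y$ and $s=s''$. This is therefore the relation realised on the terminals $x,s,y,s''$. The graph is the cycle $xuyu'$ with the chord $uu'$ and two pendant paths. It can be drawn in a disc with $x,s,y,s''$ on the boundary in this order.

\medskip
A construct that passes one bit across a coalition already appears in the planar hardness proof of~\cite{VPJ11}. Here the coalition that is crossed carries $L$ bits, while the crossing has constant size. This saves a factor $L$ in the next lemma.

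\begin{lemma}\label{lem:crossbar}
Let $i_1,\dots,i_m\in\{1,\dots,b\}$. There is a gadget with $O(m\lceil b/L\rceil+m2^L)$ nodes, drawn in a disc with $m$ bit terminals in order on the boundary, that realises $\{(y_{i_1},\dots,y_{i_m}):y\in\{0,1\}^b\}$.
\end{lemma}
\begin{proof}
Use a grid of cells with $\lceil b/L\rceil$ rows and $m$ columns. Assign the variables $y_1,\dots,y_b$ to distinct pairs consisting of a row and a position in a word. Row $r$ has word nodes $x_{r,0},\dots,x_{r,m}$, with cell $(r,j)$ between $x_{r,j-1}$ and $x_{r,j}$.

Let $r(j)$ be the row of $y_{i_j}$. Put an equality gadget in cell $(r,j)$ if $r\le r(j)$, and a crossing if $r>r(j)$. Below $x_{r(j),j}$, attach a tap for the position of $y_{i_j}$. Identify the upper bit terminal of each crossing in column $j$ with the lower bit terminal of the crossing or tap above it. The lowest bit node in column $j$ is the $j$th terminal.

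The drawing is planar and the number of nodes is as stated. The constraints say exactly that each row carries one arbitrary word, and that each terminal equals the appropriate bit of the appropriate word.
\end{proof}

For a gadget $\Gamma$, let $\Gamma^+$ be its graph together with a clique of $2^L+2$ new apex nodes $a_c$, one for each colour $c$. The node $a_c$ is also adjacent to all nodes whose lists contain $c$.

\begin{lemma}\label{lem:circuit}
Suppose that $\Gamma$ has one bit terminal for each vertex of $F_{t,b}$, and realises the set of indicator vectors of independent sets of $F_{t,b}$. If $G$ has $\Gamma^+$ as a minor, then every max-plus circuit for $G$ has size $2^{\Omega(tb)}$.
\end{lemma}
\begin{proof}
We first put weights on $\Gamma^+$. Let $W$ exceed the sum of the absolute values of the coefficients in the score. Give each edge $xy$ of $\Gamma$ the coefficient of $[x=y]$. Give each edge $xa_c$ the weight $2W$ plus the coefficient of $[x=c]$. Give each edge between apex nodes a negative weight whose absolute value exceeds the total absolute weight of the edges of the first two kinds.

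An optimal coalition structure keeps the apex nodes apart, since otherwise its value is negative. By the choice of $W$, it puts every other node with an adjacent apex node. Such structures correspond to the colourings that respect the lists, and their value is the score plus a constant. For each terminal $x$, \emph{mark} the edge $xa_1$. The sets of marked edges that lie within coalitions in optimal structures then correspond exactly to the independent sets of $F_{t,b}$.

We transfer this property to $G=(N,E)$. Fix a model of the minor. For each edge of $\Gamma^+$, give its weight, and its mark if it has one, to one edge of $G$ that represents it. Give the edges of a spanning tree of each branch set a weight so large that no optimal structure cuts them. Give all other edges weight $0$. The optimal structures of $G$ induce exactly the optimal structures of $\Gamma^+$. Call these weights $w^*$.

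Now take a max-plus circuit for $G$. Let $\mathcal X\subseteq\{0,1\}^E$ consist of the vectors that indicate, for some coalition structure, the edges lying within coalitions. The circuit computes $f(w)=\max_{x\in\mathcal X}x\cdot w$. With all constants replaced by $0$ it computes $\lim_{\lambda\to\infty}f(\lambda w)/\lambda=f(w)$, so we may assume that all constants are $0$.

Each gate \emph{produces} a set of non-negative integer vectors. An input produces a unit vector or the zero vector, a $\max$ gate produces the union of the sets of its inputs, and a $+$ gate produces their Minkowski sum. The value of a gate is the maximum of $x\cdot w$ over its set. The set at the output therefore has the same convex hull as $\mathcal X$. Its members are integer points of the unit cube, and so are extreme points of the cube. It follows that this set equals $\mathcal X$.

Evaluate the circuit at $w^*$, and replace each $\max$ gate whose inputs have different values by its larger input. By induction, every gate now produces exactly those of its former vectors that maximise $x\cdot w^*$. Next, replace the variables of all unmarked edges by $0$. This projects the produced set onto the marked edges. The resulting circuit is no larger, and it produces exactly the indicator vectors of independent sets of $F_{t,b}$. Fact~\ref{fact:mwis} completes the proof.
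\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $L=\lfloor\log k\rfloor-2$ and $t=2\lfloor k^2/50\rfloor$, and let $b\ge L2^L$ be even. Form a sequence of $6b$ indices, consisting of three runs $1,\dots,b$ followed by the pair $i,i'$ for each edge $ii'$ of $J_b$. For each vertex $s$ of $J_t$, take a copy of the gadget of Lemma~\ref{lem:crossbar} for this sequence, in its own disc and with variables $y_{s,1},\dots,y_{s,b}$.

In each disc, join the two consecutive terminals of each pair by an exclusion edge, drawn along the boundary. Assign the three runs to the three edges of $J_t$ at $s$. For each edge $ss'$ of $J_t$, attach a band along the two runs assigned to it, with a half twist if needed. On the band draw $b$ disjoint exclusion edges, joining the terminals for $y_{s,i}$ and $y_{s',i}$ for each $i$.

Call the result $\Gamma$, and keep the first run of each disc as its terminals. It realises the independent sets of $F_{t,b}$. Since $b\ge L2^L$, the graph $\Gamma^+$ has at most $Ctb^2/L$ nodes, for an absolute constant $C$.

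The surface consists of $t$ discs and $3t/2$ bands. After its boundary is capped, it has Euler genus at most $t/2+1\le k^2/50+1$. There are $2^L+2\le k/2$ apex nodes, so a $K_k$ minor in $\Gamma^+$ would give a $K_r$ minor in $\Gamma$ with $r\ge k/2$. By Euler's formula, $K_r$ has Euler genus at least
\[
\frac{(r-3)(r-4)}6\ge\frac{(k/2-4)^2}6>\frac{k^2}{50}+1,
\]
where the last inequality uses $k\ge100$. Hence $\Gamma^+$ is $K_k$ minor free. It is also connected.

Given $n\ge Ck^5$, take the largest even $b$ with $Ctb^2/L\le n$. Since $tL4^L\le k^5$, we have $b\ge L2^L$ and $b=\Theta(\sqrt{nL/t})$. Add pendant nodes to $\Gamma^+$ until there are exactly $n$ nodes; this creates no $K_k$ minor. Lemma~\ref{lem:circuit} gives the lower bound $2^{\Omega(tb)}$, and
\[
tb=\Theta\bigl(\sqrt{tnL}\bigr)=\Theta\bigl(k\sqrt{n\log k}\bigr).\qedhere
\]
\end{proof}

When no minor is excluded, the number of colours can grow as a power of $n$.

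\begin{proof}[Proof of Theorem~\ref{thm:general}]
Constants in this proof may depend on $c$. For large $L$, put $b=2^L$ and $t=b^{\lceil9/(1-c)\rceil}$. We build a gadget $\Gamma$ with one \emph{block} for each vertex $s$ of $J_t$.

Block $s$ has $b$ word nodes, whose $bL$ bits represent the vertices $(s,i)$ of $F_{t,bL}$. For each neighbour $s'$ of $s$, it also has copies of the $b$ word nodes of block $s'$, joined to the originals by equality edges. Attach a tap for every bit of these $4b$ word nodes. For each edge of $F_{t,bL}$ with an end of the form $(s,i)$, put an exclusion edge between the corresponding bit nodes in block $s$. With the bits of the original word nodes as terminals, $\Gamma$ realises the independent sets of $F_{t,bL}$.

Give each block its own copy of the apex clique, attached to the nodes of that block as in $\Gamma^+$. Join the two copies of each apex node in any two blocks adjacent in $J_t$. As $J_t$ is connected, the resulting graph has $\Gamma^+$ as a minor. Each block has $O(b^2L)$ nodes, which is at most $b^3$ for large $L$, and $\Theta(tb)$ edges run between blocks. Call the present nodes \emph{branch nodes}.

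Replace every edge within a block by a \emph{short path} with $\lceil b^{3/c}\rceil$ inner nodes. Replace every edge between blocks by a \emph{long path} with $\ell=\lceil(tb)^{1/c-1}\rceil$ inner nodes. Call the result $G_L$. By the choice of $t$, we have $\ell\ge b^{9/c}\ge b^{6+3/c}$, so a block and its short paths have $O(\ell)$ nodes. Hence $G_L$ has $n=\Theta(tb\ell)=\Theta((tb)^{1/c})$ nodes, and $L=\Theta(\log n)$. By Lemma~\ref{lem:circuit}, its max-plus circuits have size
\[
2^{\Omega(tbL)}=2^{\Omega(n^c\log n)}.
\]

Take the class of all subgraphs of the graphs $G_L$. They are $2$-degenerate, as every edge has been subdivided. Let $G'\subseteq G_L$ have $n'$ nodes. The number of long paths contained entirely in $G'$ is at most
\[
\min\{n'/\ell,\,O(tb)\}\le(n'/\ell)^c\,O(tb)^{1-c}=O((n')^c).
\]
Delete one inner node from each of them. Every remaining component has branch nodes from at most one block, and so becomes a forest when at most $b^3$ more nodes are deleted. If such a component has a cycle, then it contains an entire short path, and hence $b^3\le(n')^c$. Thus every remaining component has treewidth at most $(n')^c+1$, and $G'$ has treewidth $O((n')^c)$.
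\end{proof}

\section{Conclusions}

We have solved the GCSG problem over $K_k$ minor free graphs with an exponent of $O(k\sqrt{n\log k})+k^{O(1)}$. For $k\ge100$ and $n$ at least a fixed power of $k$, this exponent is optimal for max-plus circuits up to an absolute constant. In the same model, separators of size $O(n^c)$ alone give the exponent $n^c\log n$ and no better. Two questions remain open. The first is whether the additive term $k^{O(1)}$ can be removed, perhaps by a proof that avoids the structure theorem. The second is whether algorithms outside the circuit model can be faster.

\end{document}
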